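\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\De}{\Delta}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the limit value theorem\\ for optimal control with general means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control systems with Lipschitz dynamics of linear growth, in which a bounded Borel running cost is averaged against a probability measure on $\RR_+$. Take a sequence of such measures which is asymptotically invariant, in total variation, under bounded time shifts. Li, Quincampoix and Renault proved that the corresponding value functions have only one possible uniform accumulation point, given by a sup-inf formula, and that they converge uniformly exactly when they form a totally bounded set.

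We give a short, self-contained proof of the whole theorem under the original assumptions. The infimum of the value over the reachable set always converges to the sup-inf formula, and a uniform limit of the values equals its own infimum over the reachable set. These two facts identify the limit, with no covering or compactness argument in the state space.
\end{abstract}

\section{Introduction}

Let $U$ be a nonempty metric space, and let $\U$ be the set of Borel measurable controls $u:\RR_+\to U$. For $u\in\U$ and $x\in\RR^d$, denote by $t\mapsto y(t,u,x)$ the solution of
\begin{equation}\label{eq:dyn}
y'(t)=f\big(y(t),u(t)\big),\qquad y(0)=x.
\end{equation}
Throughout, $f$ is Borel, Lipschitz in the state and of linear growth, and the running cost $g$ is Borel and bounded; see (\ref{eq:ass}). An \textit{evaluation} is an element $\theta$ of the set $\De(\RR_+)$ of Borel probability measures on $\RR_+$. Its value function is
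\begin{equation}\label{eq:value}
V_\theta(x)=\inf_{u\in\U}\int_{\RR_+} g\big(y(s,u,x),u(s)\big)\dd\theta(s).
\end{equation}
The uniform law on $[0,T]$ gives the \textit{Ces\`aro mean}, and the exponential law with parameter $\lambda$ gives the \textit{Abel mean}. Ergodic control deals with the limits $T\to\infty$ and $\lambda\to0$. Without controllability, these limits may depend on the initial state (cf.\ \cite{QR}, \cite{OV}).

For general means, Li, Quincampoix and Renault \cite{LQR} introduced the \textit{long-term condition} (LTC). A sequence $(\theta^k)_k$ satisfies it when the total variation distance between $\theta^k$ and its shift by $t$ tends to zero, uniformly for bounded $t$. Their main theorem says that, along such a sequence, $(V_{\theta^k})_k$ converges uniformly if and only if it is totally bounded, and that its only possible uniform accumulation point is
\begin{equation}\label{eq:Vstar}
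V^*(x)=\sup_{\theta\in\De(\RR_+)}W_\theta(x),
\end{equation}
where
\begin{equation}\label{eq:W}
W_\theta(x)=\inf_{t\geq0}\,\inf_{u\in\U}\int_{\RR_+} g\big(y(s+t,u,x),u(s+t)\big)\dd\theta(s).
\end{equation}
It also says that the supremum in (\ref{eq:Vstar}) may be restricted to the $\theta^k$.

The proof in \cite{LQR}\footnote{Statement numbers and comparisons refer to the arXiv version of March 2015.} follows the method of Renault \cite{R11,R14} for discrete time. The upper and lower limits of $V_{\theta^k}$ are first placed between two sup-inf expressions, one with bounded delays $t$ and one with arbitrary delays. The state space is then given the pseudometric $\sup_k|V_{\theta^k}(x)-V_{\theta^k}(z)|$, and total boundedness is transferred from the functions to the states. A finite cover shows that every reachable state is close to one reached in bounded time, which yields pointwise convergence. Equicontinuity makes the convergence uniform, and the accumulation points are identified last.

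The proof given here needs none of these steps. It rests on two observations about $W_\theta(x)$, which is the infimum of $V_\theta$ over the set $R(x)$ of states reachable from $x$.
\begin{itemize}
\item Under the LTC, $W_{\theta^k}$ converges pointwise to $V^*$, whether or not $V_{\theta^k}$ converges. This is one application of Fubini's theorem.
\item A limit $V$ of the $V_{\theta^k}$ cannot decrease along trajectories, so $V(x)$ is the infimum of $V$ over $R(x)$.
\end{itemize}
Since infima commute with uniform limits, every uniform accumulation point is $V^*$. The convergence criterion is then an elementary fact about complete metric spaces.

Several ingredients come from earlier work. The shift estimate (Lemma \ref{lem:shift}) is Lemma 3.7 of \cite{LQR} up to a factor 2; we prove it with level sets instead of a Hahn decomposition. Averaging one evaluation against another is the idea of \cite[Proposition 5.1]{LQR} and \cite[Proposition 4.2]{R14}. We apply it to all delayed cost streams at once, which avoids both the truncation and the auxiliary sequence of shifted evaluations used there. Monotonicity of limit values along trajectories goes back at least to Lehrer and Sorin \cite[Proposition 1]{LS}; see also \cite[Lemma 1]{OV} and \cite[Lemma 5.3]{LQR}. Deducing convergence from uniqueness of the accumulation point is standard, and the survey \cite[Section 2.1]{R19} presents the discrete time theorem in that form, without proof. Under compactness and continuity assumptions, accumulation points have been identified through invariant measures in \cite{BQR,BLQR}, and for Abel means through Hamilton--Jacobi inequalities in \cite{CGMQ}. Our contribution is to identify them directly from the two observations above, with no such assumption.

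Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:LTC} recalls the LTC and proves the shift estimate. The theorem is stated in Section \ref{sec:result} and proved in Section \ref{sec:proof}. Section \ref{sec:weak}, which the proof does not use, shows that the pointwise version of the LTC is equivalent to the LTC.

\section{Preliminaries}\label{sec:prelim}

Our standing assumptions are those of \cite{LQR}:
\begin{equation}\label{eq:ass}
\begin{cases}
g:\RR^d\times U\to\RR \text{ is Borel and bounded, and } f:\RR^d\times U\to\RR^d \text{ is Borel};\\
\text{there are } L\geq 0 \text{ and } a>0 \text{ such that, for all } x,z\in\RR^d \text{ and } b\in U,\\
\qquad \|f(x,b)-f(z,b)\|\leq L\|x-z\| \quad\text{and}\quad \|f(x,b)\|\leq a(1+\|x\|).
\end{cases}
\end{equation}
By the Carath\'eodory theory, (\ref{eq:dyn}) then has exactly one locally absolutely continuous solution on $\RR_+$. An increasing affine change of $g$ acts in the same way on $V_\theta$, $W_\theta$ and $V^*$, so we take $0\leq g\leq1$. Integrals written without a domain are over $\RR_+$.

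\medskip
\noindent\textbf{Cost streams} \ For $x\in\RR^d$ and $u\in\U$, put
$$h_{x,u}(s)=g\big(y(s,u,x),u(s)\big).$$
This is a Borel function from $\RR_+$ to $[0,1]$, and $V_\theta(x)=\inf_{u}\int h_{x,u}\dd\theta$.

\medskip
\noindent\textbf{Reachable sets} \ Let $R_t(x)=\{y(t,u,x):u\in\U\}$ and $R(x)=\bigcup_{t\geq0}R_t(x)$. In particular $x\in R(x)$. A set $Y\subseteq\RR^d$ is \textit{invariant} if $R(x)\subseteq Y$ for every $x\in Y$.

\medskip
\noindent\textbf{Shifted evaluations} \ Let $\T_t\sharp\theta$ be the image of $\theta$ under $s\mapsto s+t$. Thus
$$V_{\T_t\sharp\theta}(x)=\inf_{u\in\U}\int h_{x,u}(s+t)\dd\theta(s).$$
By uniqueness of solutions, $h_{x,u}(\cdot+t)=h_{z,v}$ with $z=y(t,u,x)$ and $v=u(\cdot+t)$. Every pair $(z,v)\in R_t(x)\times\U$ arises in this way: use a control leading to $z$ on $[0,t)$, and $v(\cdot-t)$ on $[t,\infty)$. Therefore
\begin{equation}\label{eq:dpp}
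V_{\T_t\sharp\theta}(x)=\inf_{z\in R_t(x)}V_\theta(z)
\qquad\text{and}\qquad
W_\theta(x)=\inf_{t\geq0}V_{\T_t\sharp\theta}(x)=\inf_{z\in R(x)}V_\theta(z).
\end{equation}

\section{On total variation and the long-term condition}\label{sec:LTC}

For $\theta\in\De(\RR_+)$ and $t\geq0$, set
$$TV_t(\theta)=\sup_{Q\subseteq\RR_+\text{ Borel}}|\theta(Q)-\theta(Q+t)|,
\qquad \overline{TV}_t(\theta)=\sup_{0\leq s\leq t}TV_s(\theta).$$
The function $t\mapsto\overline{TV}_t(\theta)$ takes values in $[0,1]$ and is nondecreasing, hence Borel.

\medskip
\noindent\textbf{Long-term condition (LTC)} \ This is the requirement that $\overline{TV}_t(\theta^k)\to0$ as $k\to\infty$, for every $t\geq0$.

\begin{lem}\label{lem:shift}
For every $\theta\in\De(\RR_+)$, $t\geq0$ and Borel function $h:\RR_+\to[0,1]$,
$$\left|\int h(s+t)\dd\theta(s)-\int h\dd\theta\right|\leq TV_t(\theta).$$
\end{lem}

\noindent\textbf{Proof}: \ For $r\in[0,1]$, let $Q_r=\{s\geq0:h(s+t)>r\}$. Since $Q_r+t\subseteq\{h>r\}$, we have $\theta(Q_r)\leq\theta(\{h>r\})+TV_t(\theta)$. Integrating over $r\in[0,1]$ gives $\int h(s+t)\dd\theta(s)\leq\int h\dd\theta+TV_t(\theta)$. The other bound follows on replacing $h$ by $1-h$. \hfill$\Box$

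\section{Main result}\label{sec:result}

Fix a nonempty invariant set $Y$, for instance $Y=\RR^d$. Uniform convergence and the norm $\|\cdot\|_\infty$ are taken over $Y$. A set of functions is \textit{totally bounded} if, for every $\varepsilon>0$, finitely many balls of radius $\varepsilon$ cover it.

\begin{thm}[Li, Quincampoix and Renault]\label{thm:main}
Suppose that (\ref{eq:ass}) holds and that the evaluations $(\theta^k)_{k\geq1}$ satisfy the LTC.
\begin{itemize}
\item[(i).] For every $x\in\RR^d$,
$$V^*(x)=\sup_{k\geq1}\,\inf_{t\geq0}V_{\T_t\sharp\theta^k}(x)=\lim_{k\to\infty}W_{\theta^k}(x).$$
\item[(ii).] Every uniformly convergent subsequence of $(V_{\theta^k})_k$ has limit $V^*$ on $Y$.
\item[(iii).] Uniform convergence of $(V_{\theta^k})_k$ is equivalent to total boundedness of $\{V_{\theta^k}:k\geq1\}$ for $\|\cdot\|_\infty$.
\end{itemize}
\end{thm}

For $Y=\RR^d$ this is Theorem 4.1 of \cite{LQR}, with the added information that the supremum in (i) is a limit.

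\section{Proof of main result: Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof for Part (i)}

Fix $x\in\RR^d$, and let $H=\{h_{x,u}(\cdot+t):u\in\U,\ t\geq0\}$ be the set of delayed cost streams. By (\ref{eq:W}), $W_\theta(x)=\inf_{h\in H}\int h\dd\theta$ for every evaluation $\theta$.

Let $\mu\in\De(\RR_+)$ and $h\in H$. For every $s\geq0$ the function $h(s+\cdot)$ is again in $H$, so $W_\mu(x)\leq\int h(s+t)\dd\mu(t)$. Integrate this inequality in $s$ against $\theta^k$. Fubini's theorem and Lemma \ref{lem:shift} give
$$W_\mu(x)\leq\int\!\left[\int h(s+t)\dd\theta^k(s)\right]\!\dd\mu(t)
\leq\int h\dd\theta^k+\int\overline{TV}_t(\theta^k)\dd\mu(t).$$
Taking the infimum over $h\in H$, we get
$$W_\mu(x)\leq W_{\theta^k}(x)+\int\overline{TV}_t(\theta^k)\dd\mu(t).$$
The last integral tends to $0$, by the LTC and dominated convergence. As $\mu$ is arbitrary, $V^*(x)\leq\liminf_kW_{\theta^k}(x)$. On the other hand, $W_{\theta^k}(x)\leq V^*(x)$ for every $k$, by (\ref{eq:Vstar}). So $V^*(x)$ is both the limit and the supremum of the numbers $W_{\theta^k}(x)=\inf_tV_{\T_t\sharp\theta^k}(x)$. \hfill$\Box$

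\subsection{Proof for Parts (ii)-(iii)}

\noindent\textbf{Part (ii)}. \ The LTC passes to subsequences, so we may assume that $(V_{\theta^k})_k$ itself converges uniformly on $Y$ to a function $V$. Fix $x\in Y$. For $t\geq0$ and $z\in R_t(x)$, Lemma \ref{lem:shift} applied to the streams $h_{x,u}$, followed by (\ref{eq:dpp}), gives
$$V_{\theta^k}(x)\leq V_{\T_t\sharp\theta^k}(x)+TV_t(\theta^k)\leq V_{\theta^k}(z)+TV_t(\theta^k).$$
Letting $k\to\infty$ with $t$ and $z$ fixed, we find $V(x)\leq V(z)$. Since $x\in R(x)$, this is the first equality in
\begin{equation}\label{eq:key}
V(x)=\inf_{z\in R(x)}V(z)=\lim_{k\to\infty}\ \inf_{z\in R(x)}V_{\theta^k}(z)=\lim_{k\to\infty}W_{\theta^k}(x)=V^*(x).
\end{equation}
The second equality holds because $R(x)\subseteq Y$, so that the two infima differ by at most $\|V-V_{\theta^k}\|_\infty$. The third is (\ref{eq:dpp}), and the fourth is Part (i).

\medskip
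\noindent\textbf{Part (iii)}. \ The terms of a convergent sequence always form a totally bounded set. Conversely, suppose that $\{V_{\theta^k}:k\geq1\}$ is totally bounded. The space of bounded functions on $Y$ is complete for $\|\cdot\|_\infty$, so every subsequence of $(V_{\theta^k})_k$ has a further subsequence which converges uniformly. By Part (ii), its limit is $V^*$. Hence $\|V_{\theta^k}-V^*\|_\infty\to0$. \hfill$\Box$

\begin{rem}
In Part (ii), uniformity of the convergence serves only for the second equality in (\ref{eq:key}). It cannot be dropped: in the example of \cite[Section 4]{OV}, the Ces\`aro and Abel values converge pointwise to two different functions.
\end{rem}

\section{Discussion on a pointwise long-term condition}\label{sec:weak}

Section 6 of \cite{LQR} asks whether the following condition is strictly weaker than the LTC.

\medskip
\noindent\textbf{Condition LTC'} \ For every $t>0$, $TV_t(\theta^k)\to0$ as $k\to\infty$.

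\medskip
Lemma \ref{lem:shift} shows that it is not. The argument is of a classical kind, familiar from the uniform convergence theorem for slowly varying functions (cf.\ \cite[Section 1.2]{BGT}), and we claim no priority for it.

\begin{pro}
A sequence of evaluations satisfies the LTC' if and only if it satisfies the LTC.
\end{pro}

\noindent\textbf{Proof}: \ The LTC clearly implies the LTC'. Assume the LTC' and fix $S>0$. For each $k$, choose $s_k\in[0,S]$ and a Borel set $Q_k\subseteq\RR_+$ such that
$$|\theta^k(Q_k)-\theta^k(Q_k+s_k)|\geq\overline{TV}_S(\theta^k)-1/k.$$
Put $\varphi_k(t)=\int\mathbf 1_{Q_k+s_k}(r+t)\dd\theta^k(r)$ for $t\geq0$. This function is Borel by Fubini's theorem, with $\varphi_k(s_k)=\theta^k(Q_k)$ and $\varphi_k(0)=\theta^k(Q_k+s_k)$. Lemma \ref{lem:shift}, applied to $\mathbf 1_{Q_k+s_k}(\cdot+s)$, gives
\begin{equation}\label{eq:phi}
|\varphi_k(s+t)-\varphi_k(s)|\leq TV_t(\theta^k)\qquad\text{for all } s,t\geq0.
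\end{equation}
Integrate the inequality $|\varphi_k(s_k)-\varphi_k(0)|\leq|\varphi_k(t)-\varphi_k(0)|+|\varphi_k(t)-\varphi_k(s_k)|$ over $t\in[S,S+1]$. This interval lies in both $[0,S+1]$ and $s_k+[0,S+1]$, so
$$\overline{TV}_S(\theta^k)-\frac1k\leq\int_0^{S+1}\Big(|\varphi_k(t)-\varphi_k(0)|+|\varphi_k(s_k+t)-\varphi_k(s_k)|\Big)\dd t.$$
The integrand is at most $2$, and it tends to $0$ for every $t$ by (\ref{eq:phi}) and the LTC'. Dominated convergence gives $\overline{TV}_S(\theta^k)\to0$. \hfill$\Box$

\end{document}
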